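# Adaptive Regression by Mixing without Averaging over Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Yang (2001) on adaptive regression by mixing (ARM) bounds the risk of the mixed estimator on average over a range of sample sizes. It leaves open the risk at a single sample size. We determine the worst-case order of that risk for every choice of initial weights.

Suppose the candidates are fitted on one part of the data and weighted on the other, and let $r\le1$ be Yang's bound. We show that the individual risk is at most of order $r\sqrt\Gamma$, where $\Gamma$ is an explicit function of the tail of the initial weights. Arguments based on concentration of the weights give $r\Gamma$. The new bound holds for normal, double-exponential, $t$ and similar errors, and for normal errors it is attained for every sequence of weights.

In particular, Yang's bound holds without averaging if and only if the weights satisfy $\sum_j\pi_j^\alpha<\infty$ for some $\alpha<1$. With no condition on the weights, the risk is at most of order $r^{1/2}$, and of order $r^{3/4}$ if the candidates share a variance estimator. Neither exponent can be improved.

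**Keywords:** Aggregation, individual risk, oracle inequality, posterior mean.

## 1 Introduction

ARM combines a list of regression procedures by giving each a weight proportional to an initial weight times a predictive likelihood. Theorem 1 of Yang (2001) shows that the mixtures formed at $N$ successive sample sizes have an average risk close, up to a constant factor, to that of the best procedure. The same bound then holds for the average of these mixtures. The algorithm recommended for use, however, keeps only the final weights. Yang points out that he has no risk bound for the final mixture and asks whether the same bound holds (see his Remark 6 and the discussion after his Corollary 1). For general Bayes predictive densities, the passage from average to individual risk is a question that goes back to Barron (1987).

We strengthen the theorem to a bound at each sample size and prove a matching lower bound. The conjectured inequality turns out to be true for some initial weights and false for others, and we find the exact order of the correction.

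Most later work on this problem changes the estimator. Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009) obtain leading constant one while retaining the average over sample sizes. Lecué and Rigollet (2014) use a different criterion. Raising the likelihood to a power below one removes the need for averaging; see Walker and Hjort (2001), Zhang (2006), Bhattacharya, Pati and Yang (2019) and, for fixed design, Leung and Barron (2006). Høgsgaard, Rebeschini and Wegel (2026) recently proved that unaveraged exponential weights are optimal in expectation for bounded responses at a sufficiently high temperature. ARM uses the likelihood itself and is outside these results. In the negative direction, Lecué and Mendelson (2013) show that exponential weights are suboptimal at low temperature. Their result concerns leading constant one and does not decide Yang's question.

For the likelihood itself, the closest results are those of Ghosal, Ghosh and van der Vaart (2000) and Zhang (2006). They show that the weights concentrate on good candidates, and a bound for the mixture follows by convexity. This requires control of the entropy of the list or of the tail of the initial weights, such as the summability condition of Barron and Cover (1991). Without such control, concentration can fail (Barron, Schervish and Wasserman (1999)).

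Our main finding is that the mixture does better than concentration suggests. Its risk is bounded by the *geometric mean* of Yang's bound and the concentration bound. It therefore converges at a polynomial rate even when the weights do not concentrate at all. We are not aware of an earlier bound of this kind, or of a matching lower bound.

The proofs use several known ideas. The bound on cumulative divergence is Barron's (1987), the passage from densities to regression functions is Yang's, and the change of measure is of the type used by Zhang (2006). Lemma 1 develops the harmonic mean identity for leave-one-out predictive densities (see Gelfand and Dey (1994)). The lower bound places a random energy model (Derrida (1981)) near its critical point. Its analysis uses the covering argument of Han and Verdú (1993), and the relation between a log partition function and sums of squared weights from Carmona and Hu (2002) and Comets, Shiga and Yoshida (2003).

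Section 2 describes the estimator. Section 3 gives the general upper and lower bounds, and Section 4 treats a shared variance estimator. Section 5 concludes, and Section 6 contains the proofs.

## 2 The ARM estimator

We observe independent copies $Z_i=(X_i,Y_i)$, $1\le i\le n$, from the model
$$Y=f(X)+\sigma(X)\varepsilon .$$
The error $\varepsilon$ is independent of $X$ and has a known Lebesgue density $h$ with mean 0 and variance 1. The law $P_X$ is arbitrary and unknown, and $\|\cdot\|$ is the norm of $L_2(P_X)$. Write $Z^l=(Z_1,\dots,Z_l)$.

A finite or countable list of procedures is given. Procedure $j$ produces jointly measurable estimators $\hat f_{j,l}$ and $\hat\sigma_{j,l}$ from $Z^l$. Put
$$\rho_{j,l}=E\|f-\hat f_{j,l}\|^2+E\|\sigma^2-\hat\sigma_{j,l}^2\|^2 .$$
The procedures have positive initial weights $\pi_j$ with sum one, and are numbered so that $\pi_1\ge\pi_2\ge\cdots$. Fix $1\le N\le n$. For $n-N+1\le i\le n$, the estimator is formed as follows.

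*Step 1.* Compute the predictive likelihoods
$$E_{j,i}=\prod_{l=n-N+1}^{i-1}\frac1{\hat\sigma_{j,l}(X_{l+1})}\,h\!\left(\frac{Y_{l+1}-\hat f_{j,l}(X_{l+1})}{\hat\sigma_{j,l}(X_{l+1})}\right).$$

*Step 2.* Set $W_{j,i}=\pi_jE_{j,i}/\sum_k\pi_kE_{k,i}$.

*Step 3.* Return $\tilde f_i=\sum_jW_{j,i}\hat f_{j,i}$.

For $\theta=(t,s)$ with $s>0$, write
$$h_\theta(z)=s^{-1}h((z-t)/s),\qquad |\theta|^2=t^2+(s-1)^2 .$$
Let $\mathrm{KL}(p,q)=\int p\log(p/q)$. Yang's two conditions are the following.

**A1.** The functions $f$ and $\hat f_{j,l}$ take values in $[-A,A]$. The functions $\sigma$ and $\hat\sigma_{j,l}$ take values in $[\underline\sigma,\overline\sigma]\subset(0,\infty)$.

**A2.** On each compact subset of $\mathbb R\times(0,\infty)$, $\mathrm{KL}(h,h_\theta)$ is at most a constant times $|\theta|^2$.

Under these conditions, his Theorem 1 gives
$$\frac1N\sum_{i=n-N+1}^nE\|f-\tilde f_i\|^2\le\frac CN\inf_j\Big\{\log\frac1{\pi_j}+\sum_{l=n-N+1}^n\rho_{j,l}\Big\}.\tag{1}$$

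We study $\tilde f_n$. Every other $\tilde f_i$ is covered by changing $n$ and $N$.

An individual bound must depend on when the procedures were last updated, since a procedure could be exact up to time $n-1$ and wrong at time $n$. For $1\le K\le N$, we say that the procedures are *frozen for $K$ steps* if
$$(\hat f_{j,l},\hat\sigma_{j,l})=(\hat f_{j,n-K+1},\hat\sigma_{j,n-K+1})\quad\text{for all $j$ and } n-K+1\le l\le n .$$
Earlier updates are unrestricted. The case $K=1$ imposes nothing. The case $K=N$ is the data-splitting form of ARM in Yang's Corollary 1.

## 3 A general theory for the individual risk

Let $D$ be any number such that
$$D\ge1+\inf_j\Big\{\log\frac1{\pi_j}+\sum_{l=n-N+1}^n\rho_{j,l}\Big\},\tag{2}$$
and put $r=D/K$. When $K$ is of order $N$, the smallest such $r$ is the right side of (1), up to a constant factor and an additive term $1/N$. Define
$$\tau_j=-\log\sum_{i\ge j}\pi_i,\qquad D_j=D+\tau_j,\qquad \Gamma=1\vee\sup_j\frac{\min\{\log j,K\}}{D_j}.\tag{3}$$
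If $r\le1$, then $1\le\Gamma\le1/r$.

The sharpest bound uses a regularity condition on $h$. Let $\bar H(z)$ be $\int_z^\infty h$ for $z\ge0$ and $\int_{-\infty}^zh$ for $z<0$.

**A3.** The density $h$ is positive, and $\psi=\log h$ is Lipschitz on compact sets. There are constants $\kappa\ge0$, $z_0\ge1$ and $B$ such that, for $|z|\ge z_0$, $\psi$ is twice continuously differentiable and
$$|\psi'(z)|+|z\psi''(z)|\le B|z|^{\kappa-1},\qquad \bar H(z)\le B|z|^{1-\kappa}h(z).$$

All three families named by Yang satisfy A3: the normal with $\kappa=2$, the double-exponential with $\kappa=1$, and the $t$ with $\kappa=0$.

**Theorem 1.** *Assume A1 and A2, and let the procedures be frozen for $K$ steps. The following bounds hold with $C$ depending only on $A,\underline\sigma,\overline\sigma$ and $h$.*

*(a) We have $E\|f-\tilde f_n\|^2\le Cr\Gamma$. If $r<1$, we also have $E\|f-\tilde f_n\|^2\le C/\log(1/r)$.*

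*(b) If A3 holds as well, then*
$$E\|f-\tilde f_n\|^2\le Cr\sqrt\Gamma.\tag{4}$$
*In particular, for $r\le1$ the risk is at most $Cr^{1/2}$, whatever the initial weights.*

The next result shows that (4) has the right order for each individual sequence of weights.

**Theorem 2.** *Let $h$ be standard normal. Fix any initial weights, any $1\le K\le N\le n$, and any $D\ge2+2\log(1/\pi_1)$. There are a design distribution and procedures frozen for $K$ steps with the following properties when $f\equiv0$ and $\sigma\equiv1$. Condition A1 holds with $A=\overline\sigma=1$ and $\underline\sigma=1/2$, inequality (2) holds, and*
$$E\|f-\tilde f_n\|^2\ge c\min\{1,r\sqrt\Gamma\},$$
*where $c>0$ is an absolute constant.*

**Remarks:**

1. For a finite list with equal weights, $\Gamma=1$, and no averaging is needed.

2. Consider the coding weights $\pi_j\propto1/(j\log^2(j+1))$. Here $\tau_j=\log\log(j+1)+O(1)$, so $\Gamma$ is of order $1/r$ whenever $\log K\le D\le K$. The concentration bound $r\Gamma$ is then uninformative, and the worst-case risk is of order $r^{1/2}$. For instance, with $K=N$, the average risk in (1) can be $O(n^{-4/5})$ while the final risk is of order $n^{-2/5}$. The examples in Theorem 2 depend on the sample size.

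3. The bound $Cr\Gamma$ in part (a) is a version of the known concentration argument. The new statements are the weight-free bound in (a), the bound (4), and its optimality.

4. By convexity, the upper bounds also hold when $\tilde f_n$ is averaged over random permutations of the data. Refitting the candidates after computing the weights is an update at the last step, for which $K=1$ and the theorem gives nothing.

The two theorems answer Yang's question as follows.

**Corollary 1.** *Fix an infinite sequence of initial weights, and let $K=N$. If $\sum_j\pi_j^\alpha<\infty$ for some $0<\alpha<1$, then under A1 and A2 we have $E\|f-\tilde f_n\|^2\le Cr$, where $C$ now depends also on the weights. Otherwise, for normal errors, no such inequality holds uniformly over sample sizes, designs and procedures.*

*Proof.* Suppose $S=\sum_j\pi_j^\alpha<\infty$. Since $\pi_j\le1/j$, we have $e^{-\tau_j}\le Sj^{-(1-\alpha)}$. Hence $\Gamma$ is bounded uniformly in $K$ and $D$, and Theorem 1(a) applies.

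Conversely, suppose the inequality holds uniformly. Take $D=2+2\log(1/\pi_1)$ and let $K\to\infty$ in Theorem 2. This shows that $\sup_j(\log j)/(D+\tau_j)<\infty$, so $e^{-\tau_j}=O(j^{-\eta})$ for some $\eta>0$. As $j\pi_{2j}\le e^{-\tau_j}$, it follows that $\pi_j=O(j^{-1-\eta})$. The series therefore converges for $\alpha>1/(1+\eta)$. ∎

## 4 Risk bounds with a shared variance estimator

Yang allows each procedure to supply its own variance estimator, or all procedures to use the same one. Bound (1) has the same form in both cases. The individual risk behaves differently. Define
$$\Gamma_0=1\vee\sup_j\min\Big\{\frac{\log j}{D_j},\sqrt{\frac K{D_j}}\Big\}.$$

**Theorem 3.** *Assume A1, A2 and A3, and let the procedures be frozen for $K$ steps. If $\hat\sigma_{j,l}$ does not depend on $j$, then*
$$E\|f-\tilde f_n\|^2\le Cr\sqrt{\Gamma_0},$$
*with $C$ depending only on $A,\underline\sigma,\overline\sigma$ and $h$. In particular, for $r\le1$ the risk is at most $Cr^{3/4}$. Conversely, Theorem 2 holds with $\Gamma_0$ in place of $\Gamma$ for procedures that all use $\hat\sigma_{j,l}\equiv1$.*

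For the weights and range of $D$ in Remark 2, $\Gamma_0$ is of order $r^{-1/2}$. The exponent $3/4$ is therefore exact.

The weight-free bounds do not need a countable list. They give rates for the ordinary posterior mean from a prior mass condition, with no sieve or entropy condition.

**Corollary 2.** *Assume A2 and A3. Let $\Pi$ be any prior on a measurably parametrized family of pairs $(g,v)$ of regression and scale functions. Suppose these pairs and $(f,\sigma)$ obey the bounds in A1. If $n\epsilon^2\ge1$ and*
$$\Pi\{\|g-f\|^2+\|v^2-\sigma^2\|^2\le\epsilon^2\}\ge e^{-n\epsilon^2},$$
*then the posterior mean of $g$ given $Z^n$ has squared $L_2$ risk at most $C\epsilon$. If $v=\sigma$ throughout the family, the risk is at most $C\epsilon^{3/2}$. The same bounds hold for the Kullback–Leibler risk of the predictive density.*

## 5 Conclusion

For normal errors, dropping the average over sample sizes from the data-splitting form of ARM costs a factor of exact order $\sqrt\Gamma$ in the worst case. With a shared variance estimator the factor is $\sqrt{\Gamma_0}$. Both are bounded for equal weights and for weights with polynomially decreasing tails. For arbitrary weights, Yang's own assumptions already imply that the final mixture is consistent whenever $r\to0$. We do not know whether (4) holds without A3.

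## 6 Proofs of the results

In the upper bounds, $c$ and $C$ are positive constants that depend only on $A,\underline\sigma,\overline\sigma,h$ and may change from line to line. Let
$$\Theta=[-2A/\underline\sigma,\,2A/\underline\sigma]\times[\underline\sigma/\overline\sigma,\,\overline\sigma/\underline\sigma],\qquad \ell_\theta=\log(h_\theta/h).$$
By A2, the set $\{h>0\}$ is translation invariant up to null sets, so $h>0$ almost everywhere.

The following lemma is the main step. It bounds the divergence from $h$ to a mixture by the posterior mean of a statistic that is centered under each component.

**Lemma 1.** *Under A2 and A3, there are jointly measurable functions $\varphi_\theta(z)$, $\theta\in\Theta$, with these properties:*

*(i) $|\varphi_\theta(z)|\le C|\theta|$ for all $z$.*

*(ii) $\int\varphi_\theta h_\theta=0$.*

*(iii) For every probability measure $w$ on $\Theta$, with $q=\int h_\theta\,w(d\theta)$,*
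$$\mathrm{KL}(h,q)\le\int h(z)\,\frac{\int\varphi_\theta(z)h_\theta(z)\,w(d\theta)}{q(z)}\,dz .$$

**Proof of Lemma 1.** Choose $R\ge z_0$ so that $|z|\ge R$ implies $|z-t|\ge|z|/2$ and $|z-t|/s\ge z_0$ for all $(t,s)\in\Theta$. Set
$$\chi(z)=\min\{1,(|z|-R)_+\},\qquad G(z)=\operatorname{sign}(z)\chi(z)\bar H(z).$$
The function $G$ vanishes on $[-R,R]$ and at infinity, and
$$\tilde h:=h+G'=(1-\chi)h+|\chi'|\bar H\quad\text{almost everywhere.}$$
Thus $\tilde h$ is a probability density supported in $[-R-1,R+1]$, and $\tilde h/h$ is bounded. For $|z|\ge R$, A3 gives
$$|G(z)|\le B|z|^{1-\kappa}h(z)\le B|z|h(z).\tag{5}$$
Define
$$\varphi_\theta=\frac{\tilde h}h\,(e^{-\ell_\theta}-1)-\frac Gh\,\ell_\theta',$$
where the second term is zero on $[-R,R]$.

(i) On $[-R-1,R+1]$, local Lipschitz continuity of $\psi$ gives $|\ell_\theta|\le C|\theta|$. This bounds the first term.

For $|z|\ge R$, put $y=(z-t)/s$, so that $\ell_\theta'(z)=\psi'(y)/s-\psi'(z)$. The derivatives of this expression in $t$ and $s$ are $-\psi''(y)/s^2$ and $-(\psi'(y)+y\psi''(y))/s^2$. Both are $O(|z|^{\kappa-1})$ uniformly on $\Theta$. The expression vanishes at $\theta=(0,1)$, so $|\ell_\theta'(z)|\le C|\theta||z|^{\kappa-1}$. Now (5) bounds the second term.

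(ii) Integration by parts gives
$$\int\varphi_\theta h_\theta=1-\int\tilde he^{\ell_\theta}-\int G(e^{\ell_\theta})'=1-\int(\tilde h-G')e^{\ell_\theta}=1-\int h_\theta=0 .$$
By (5), the boundary terms are at most $B|z|h_\theta(z)$ in absolute value. Since $h_\theta$ is integrable, they tend to zero along some sequences $z\to\pm\infty$. This suffices because the integrals converge absolutely.

(iii) Let $u=q/h=\int e^{\ell_\theta}w(d\theta)$. For $|z|>R$ we may differentiate under the integral, because $\ell_\theta$ and $\ell_\theta'$ are locally bounded uniformly in $\theta$. The right side of (iii) equals
$$\begin{aligned}\int\tilde h\Big(\frac1u-1\Big)-\int G(\log u)'&=\int\tilde h\Big(\frac1u-1\Big)+\int(\tilde h-h)\log u\\&=\int\tilde h\Big(\frac1u-1+\log u\Big)+\mathrm{KL}(h,q).\end{aligned}$$
The boundary terms vanish as in (ii), since $\mathrm{KL}(h,q)<\infty$ makes $h|\log u|$ integrable. Finally, $1/u-1+\log u\ge0$. ∎

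**Proof of Theorem 1.**

*Step 1: Reduction to densities.* Let $Z_{n+1}$ be a further independent observation. Define
$$\theta_{j,l}=(t_{j,l},s_{j,l})=\left(\frac{\hat f_{j,l}-f}{\sigma}(X_{l+1}),\ \frac{\hat\sigma_{j,l}}{\sigma}(X_{l+1})\right)\in\Theta,\qquad q_n=\sum_jW_{j,n}h_{\theta_{j,n}} .$$
Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. By the Cauchy–Schwarz inequality,
$$\Big(\int g\,(q-h)\Big)^2\le2\,d_H^2(h,q)\int g^2(q+h).$$
The density $q_n$ has mean $(\tilde f_n-f)(X_{n+1})/\sigma(X_{n+1})$ and second moment at most $C$. Taking $g(z)=z$ gives
$$E\|f-\tilde f_n\|^2\le C\,Ed_H^2(h,q_n)\le C\,E\,\mathrm{KL}(h,q_n).\tag{6}$$

Now take $q=h_\theta$, first with $g(z)=z$ and then with $g(z)=|z|$. This bounds both $|t|$ and $|s-1|E|\varepsilon|-|t|$ by $Cd_H(h,h_\theta)$. Hence $|\theta|^2\le Cd_H^2(h,h_\theta)$. Also, Jensen's inequality gives $\int\sqrt{hh_\theta}\ge e^{-\mathrm{KL}(h,h_\theta)/2}$. So there is $c_0>0$ such that
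$$c_0\le\int\sqrt{hh_\theta}\le e^{-c_0|\theta|^2},\qquad\theta\in\Theta.\tag{7}$$

*Step 2: Change of measure.* Put
$$L_j=\prod_{l=n-N+1}^n\exp\{\ell_{\theta_{j,l}}(\varepsilon_{l+1})\},\qquad \bar L=\sum_j\pi_jL_j,\qquad F=-E\log\bar L .$$
The parameter $\theta_{j,l}$ depends only on $(Z^l,X_{l+1})$, so $EL_j=E\bar L=1$. From Jensen's inequality, $\bar L\ge\pi_jL_j$, A1, A2 and (2), we obtain
$$0\le F\le CD.\tag{8}$$

Let $J$ be a random index with $P(J=j\mid Z^{n+1})=\pi_jL_j/\bar L$. For functions $\xi_j$ of the data that are uniformly bounded below, Jensen's inequality applied to $\bar Le^{\xi_J}$ gives
$$E\xi_J\le F+\log\sum_j\pi_jE[L_je^{\xi_j}].\tag{9}$$

*Step 3: Exchangeability.* Let $\mathcal B=\{n-K+1,\dots,n\}$. For a bounded measurable function $g_\theta(z)$, define
$$\langle g\rangle=E\int h\sum_j\frac{W_{j,n}h_{\theta_{j,n}}}{q_n}\,g_{\theta_{j,n}} .$$
The fraction in this display, evaluated at $\varepsilon_{n+1}$, is $P(J=j\mid Z^{n+1})$. Since the procedures are frozen, each $L_j$ is symmetric in the $K$ observations $Z_{l+1}$, $l\in\mathcal B$. Therefore
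$$\langle g\rangle=E\,g_{\theta_{J,n}}(\varepsilon_{n+1})=\frac1K\,E\sum_{l\in\mathcal B}g_{\theta_{J,l}}(\varepsilon_{l+1}).\tag{10}$$

Suppose now that $\int g_\theta h_\theta=0$ and $|g_\theta|\le b(\theta)$, where $b$ is bounded. For $\lambda>0$, take
$$\xi_j=\sum_{l\in\mathcal B}\big\{\lambda g_{\theta_{j,l}}(\varepsilon_{l+1})-\lambda^2b(\theta_{j,l})^2/2\big\}.$$
Hoeffding's lemma under $h_\theta$ and successive conditioning give $E[L_je^{\xi_j}]\le1$. Apply (9) and (10), and optimize over $\lambda$. The result is
$$\langle g\rangle\le\frac1K\Big(2F\,E\sum_{l\in\mathcal B}b(\theta_{J,l})^2\Big)^{1/2}.\tag{11}$$

Put $V_j=\sum_{l\in\mathcal B}|\theta_{j,l}|^2$. Under A3, Lemma 1, (8) and (11) yield the geometric mean bound
$$E\,\mathrm{KL}(h,q_n)\le\langle\varphi\rangle\le\frac CK\sqrt{D\,EV_J}.\tag{12}$$

*Step 4: A bound on $EV_J$.* With $T_j=e^{-\tau_j}$, we have
$$\sum_j\pi_je^{\tau_j/2}=\sum_j\frac{T_j-T_{j+1}}{\sqrt{T_j}}\le\int_0^1x^{-1/2}dx=2 .$$
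By (9), $E\tau_J\le2F+2\log2$. Hence
$$ED_J\le CD.\tag{13}$$

By (7) and successive conditioning, $E[\sqrt{L_j}\,e^{c_0V_j}]\le1$. Thus $U=\sum_jj^{-2}\sqrt{L_j}\,e^{c_0V_j}$ has mean at most 2. Keeping only its $J$th term and taking logarithms gives
$$c_0V_J\le2\log J+\xi,\qquad\text{where }\ \xi=U+\log(1+1/L_J).\tag{14}$$
Since $E[1/L_J\mid Z^{n+1}]=1/\bar L$, concavity gives
$$E\xi\le2+E\log(1+1/\bar L)=2+F+E\log(1+\bar L)\le CD .$$
We also have $V_J\le CK$. By (3) and (14), it follows that $V_J\le C(\Gamma D_J+\xi)$. Together with (13), this shows
$$EV_J\le C\Gamma D.\tag{15}$$
Part (b) follows from (6), (12) and (15).

*Step 5: Part (a).* Condition A3 was used only for (12). By the Cauchy–Schwarz inequality and (7),
$$\int\frac{hh_\theta}{q_n}\ge\Big(\int\sqrt{hh_\theta}\Big)^2\ge c_0^2 .$$
Apply (10) with $g_\theta=|\theta|^2$. By convexity and (15),
$$E\|f-\tilde f_n\|^2\le\overline\sigma^2E\sum_jW_{j,n}|\theta_{j,n}|^2\le\frac CK\,EV_J\le Cr\Gamma .$$

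For the second bound, let $b=r^{-1/4}>1$ and
$$g_\theta=\min\{e^{-\ell_\theta},b\}-\int\min\{h,bh_\theta\}.$$
This function is centered under $h_\theta$ and bounded by $b$. So (11) gives $\langle g\rangle\le Cr^{1/4}$.

Put $u=q_n/h$ and $a=\sum_jW_{j,n}\min\{1,be^{\ell_{\theta_{j,n}}}\}\le1$. The negative part of $\ell_\theta(\varepsilon)$ has mean at most $\mathrm{KL}(h,h_\theta)+1\le C$. Markov's inequality therefore gives $\int h(1-a)\le C/\log b$. Using $1/u\ge3-2\sqrt u$, we obtain
$$\langle g\rangle\ge E\int\frac{ha}u-1\ge E\int h(3a-2\sqrt u)-1\ge Ed_H^2(h,q_n)-\frac C{\log b}.$$
The claim now follows from (6) and $r^{1/4}\le4/\log(1/r)$. ∎

**Proof of the upper bound in Theorem 3.** We keep the notation above. Now $s_{j,l}=s_l$ does not depend on $j$, so (2) implies $\sum_{l\in\mathcal B}E(s_l-1)^2\le CD$.

Choose $\omega>0$ so small that $\omega|t|\le\pi$ on $\Theta$ and $Ee^{i\omega\varepsilon}=\varrho e^{i\alpha}$ with $\varrho\ge1/2$. Let $g(z)=\cos(\omega z-\alpha)$ and $m(\theta)=\int gh_\theta$. Then
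$$m(t,1)=\varrho\cos(\omega t),\qquad|m(t,s)-m(t,1)|\le\omega|s-1| .$$
Consequently $|\theta|^2\le C\{\varrho-m(\theta)\}+C'|s-1|$ on $\Theta$, for suitable constants $C$ and $C'$. Put
$$S_0=\sum_{l\in\mathcal B}\{g(\varepsilon_{l+1})-\varrho\},\qquad S_j=\sum_{l\in\mathcal B}\{g(\varepsilon_{l+1})-m(\theta_{j,l})\}\quad(j\ge1).$$
Summing the last inequality over $l\in\mathcal B$ gives
$$V_J\le C\Big(|S_0|+|S_J|+\sum_{l\in\mathcal B}|s_l-1|\Big).$$

We have $ES_0^2\le K$. Hoeffding's lemma gives $E[L_je^{\lambda S_j}]\le e^{K\lambda^2/2}$ for all real $\lambda$. Integrating over $\lambda\sim N(0,1/(2K))$ gives $E[L_je^{S_j^2/(4K)}]\le\sqrt2$. By (9), $ES_J^2\le4K(F+1)$. The Cauchy–Schwarz inequality handles the remaining sum, and we conclude that
$$EV_J^2\le CKD.\tag{16}$$

By the definition of $\Gamma_0$, either $\log J\le\Gamma_0D_J$ or $\sqrt K\le\Gamma_0\sqrt{D_J}$. In the first case, (14) gives $V_J\le C(\Gamma_0D_J+\xi)$. In the second case,
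$$V_J\le\Gamma_0\sqrt{D_J\,V_J^2/K}\le\Gamma_0(D_J+V_J^2/K).$$
By (13) and (16), $EV_J\le C\Gamma_0D$. Substituting this in (12) and using (6) completes the proof. ∎

**Proof of Corollary 2.** Repeat Steps 1–3 with integrals against $\Pi$ in place of sums over $j$. Let the likelihood ratios use all of $Z_1,\dots,Z_{n+1}$, so that $K=n+1$. Restricting the integral $\bar L$ to the stated neighborhood and applying Jensen's inequality gives $F\le CD$ with $D=n\epsilon^2$. Thus (6) and (12) hold.

In general $V_J\le CK$, which gives the bound $C\epsilon$. If $v=\sigma$, the proof of (16) applies unchanged. Then $EV_J\le C\sqrt{KD}$, which gives $C\epsilon^{3/2}$. ∎

**Proof of Theorem 2 and of the lower bound in Theorem 3.** We treat the two statements together, as Case I and Case II. Put $\Gamma_*=\Gamma$ in Case I and $\Gamma_*=\Gamma_0$ in Case II. All constants in this proof are absolute.

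For $l<n-K+1$, let every procedure return the true pair $(0,1)$. Then only the last $K-1$ observations contribute likelihood factors that differ between procedures. Condition (2) holds as soon as $K\rho_{1,n}\le D/2$.

If every procedure returns the constant $\{\min(1,r)/2\}^{1/2}$ with scale 1 during the last $K$ steps, the risk is $\min(1,r)/2$. This proves the result when $\Gamma_*$ is below any fixed constant. We may therefore assume that $\Gamma_*$ exceeds a large constant, to be chosen last.

*Step 1: Candidates whose average imitates the noise.* For small $a>0$, define a random pair $\theta=(\mu,s)$ as follows.

- In Case I, let $(B_u)$ be standard Brownian motion, and let $\eta=a^2\wedge\inf\{u:|B_u|=a\}$. Set $(\mu,s)=(B_\eta,\sqrt{1-\eta})$.
- In Case II, let $\mu=\pm a$ with equal probabilities, and let $s=1$.

In both cases $|\mu|\le a$, $1-a^2\le s^2\le1$, $E\mu=0$ and $E\mu^2\ge ca^2$. In Case I the last two facts follow from optional stopping and Brownian scaling.

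Let $\bar h=Eh_\theta$. In Case I, the strong Markov property shows that $\bar h$ is the density of $B_1$, so $\bar h=h$ exactly. In Case II, $\bar h(z)/h(z)=e^{-a^2/2}\cosh(az)$. Jensen's inequality and the bound $1/\cosh x\le1-x^2/2+x^4/4$ then give
$$1\le E\{h(\varepsilon)/\bar h(\varepsilon)\}\le e^{a^4}.\tag{17}$$

Let $R=h_\theta(\varepsilon)/\bar h(\varepsilon)$, with $\varepsilon$ standard normal and independent of $\theta$. Then $E[R\mid\varepsilon]=1$. The formula for the normal density gives
$$|\log R|\le\beta:=Ca(1+\varepsilon^2).$$

Put $I=E[R\log R]$. In Case I, $I=E\,\mathrm{KL}(h_\theta,h)\ge E\mu^2/2$. In Case II, $R=1\pm\tanh(a\varepsilon)$, so $I\ge E\tanh^2(a\varepsilon)/2$. In both cases $I\le E(R-1)^2\le E[\beta^2e^{2\beta}]$. Hence there are $a_0\le1/2$ and $C_1\ge1$ such that, for $a\le a_0$,
$$ca^2\le I\le Ca^2,\qquad E[\beta^2e^{3\beta}]\le C_1I.\tag{18}$$

*Step 2: Parameters.* By the definition of $\Gamma_*$, there is an index $j\ge2$ such that $d=D_j$ satisfies
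$$\log j\ge\Gamma_*d/2,\qquad K\ge\Gamma_*d/2,\qquad\text{and, in Case II,}\quad K\ge\Gamma_*^2d/4 .$$
Let $\Delta=d+20$. Since $d\ge2$, we have $\Delta\le11d$. Define
$$Q=\lfloor e^{c_1\Gamma_*d}\rfloor,\qquad k=\log Q,\qquad a^2=C_2k/K,\qquad m_*=k/I,\qquad\delta=C_3\sqrt{\Delta/k}.$$
Then $k\le2c_1K$, and in Case II also $k^2\le4c_1^2K\Delta$. The constants are chosen in the following order.

1. Using (18), choose $C_2$ so that $a\le a_0$ implies $cK\le m_*\le K/16$.
2. Choose $c_1\le1/4$ so small that $a\le a_0$ and, in Case II, $Ka^4\le\Delta/2$.
3. Choose $C_3$ as large as required in Steps 3 and 5.
4. Take $\Gamma_*$ so large that $k\ge c\Gamma_*\Delta$, $\delta\le1/4$, $m_*\ge2$, $K\ge64\Delta$ and $1/j\le e^{-\Delta}/(2Q)$.

The indices $i\ge j$ have total weight at least $e^{-\Delta}$, and each has weight at most $1/j$. By filling groups one at a time, we can form $Q$ disjoint groups of these indices, each with weight between $e^{-\Delta}/(2Q)$ and $e^{-\Delta}/Q$. Index 1 belongs to no group.

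Write the weight of group $g$ as $\pi_*w_g$, where $\sum_gw_g=1$. Then $\pi_*\ge e^{-\Delta}/2$ and $w_g\le2/Q$.

*Step 3: A martingale that falls in a short window.* Let $\theta_{g,i}$ and $\varepsilon_i$ be independent copies of $\theta$ and $\varepsilon$. Define
$$R_{g,i}=\frac{h_{\theta_{g,i}}(\varepsilon_i)}{\bar h(\varepsilon_i)},\qquad P_{g,m}=\prod_{i\le m}R_{g,i},\qquad M_m=\sum_gw_gP_{g,m},\qquad\Lambda_m=\prod_{i\le m}\frac{\bar h(\varepsilon_i)}{h(\varepsilon_i)} .$$
The process $M_m$ is a martingale with mean one. Put
$$\zeta=e^{-\Delta},\qquad m_0=\lfloor(1-\delta)m_*\rfloor,\qquad m_1=\lceil(1+\delta)m_*\rceil\le2m_* .$$
Let $T$ be the first $m$ with $\Lambda_m<\zeta$. We claim that
$$P(M_{m_0}<1/2)\le\tfrac1{10},\qquad P(M_{m_1}>\zeta)\le\tfrac1{10},\qquad P(T\le m_1)\le\tfrac1{10}.\tag{19}$$

For the first bound, let $M'$ be the sum defining $M_{m_0}$ with the terms having $P_{g,m_0}>Qe^{-\delta k/2}$ removed. Under the law with density $P_{g,m_0}$, the variable $\log P_{g,m_0}$ is a sum of independent terms. Its mean is $m_0I\le(1-\delta)k$, and its variance is at most $C_1k$ by (18). Chebyshev's inequality gives
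$$E(M_{m_0}-M')\le4C_1/(\delta^2k).$$
Given the errors, the $P_{g,m_0}$ are independent with mean one. So the conditional variance of $M'$ is at most $2e^{-\delta k/2}$, and
$$E|M_{m_0}-1|\le8C_1/(\delta^2k)+\sqrt2\,e^{-\delta k/4}.$$
Since $\delta k\ge\delta^2k=C_3^2\Delta$, this is at most $1/20$ for large $C_3$. Markov's inequality gives the first bound.

For the second bound, a Taylor expansion and (18) give $ER^{1-\lambda}\le\exp(-\lambda I+C_1\lambda^2I)$ for $0\le\lambda\le1$. Take $\lambda=\delta/(4C_1)$. By subadditivity of $x\mapsto x^{1-\lambda}$,
$$EM_{m_1}^{1-\lambda}\le2\exp\{\lambda k-\lambda(1+\delta)k+2C_1\lambda^2k\}=2\exp\{-C_3^2\Delta/(8C_1)\}.$$
Markov's inequality gives the second bound for large $C_3$.

In Case I, $T=\infty$. In Case II, (17) shows that $1/\Lambda_m$ is a submartingale. Doob's inequality then gives
$$P(T\le m_1)\le e^{-\Delta+m_1a^4}\le e^{-\Delta/2}\le\tfrac1{10}.$$
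This proves (19).

*Step 4: The fall forces large squared weights.* Define
$$\Phi(x)=-\log(x+\zeta),\qquad v_{g,m}=\frac{w_gP_{g,m}}{M_m+\zeta},\qquad u_m=E\Big[1_{\{T>m\}}\sum_gv_{g,m}^2\Big].$$
We have $-x\le\Phi(x)\le\Delta$ for $x\ge0$, and the stopped martingale has mean one. So (19) gives
$$E\Phi(M_{m_0\wedge T})\le\frac\Delta5+\log2,\qquad E\Phi(M_{m_1\wedge T})\ge\frac45(\Delta-\log2)-1 .$$
Since $\Delta\ge20$, the second expectation exceeds the first by at least $\Delta/3$.

One increment is $\Phi(M_{m+1})-\Phi(M_m)=-\log(1+x)$, where $x=\sum_gv_{g,m}(R_{g,m+1}-1)$. Condition on the past and on $\varepsilon_{m+1}$, and evaluate $\beta$ at $\varepsilon_{m+1}$. Then $x$ has mean zero and variance at most $\beta^2e^{2\beta}\sum_gv_{g,m}^2$. Also $1+x\ge e^{-\beta}$, because $\sum_gv_{g,m}\le1$.

Now use $-\log(1+x)\le-x+x^2/(1+x)$ and (18). The expected increment given the past is at most $C_1I\sum_gv_{g,m}^2$. Summing over $m$ gives
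$$\sum_{m_0\le m<m_1}u_m\ge\frac\Delta{3C_1I}.\tag{20}$$

*Step 5: Matching the window to the sample size.* Let
$$b_m(p)=\binom{K-1}mp^m(1-p)^{K-1-m},\qquad\mathcal I=\Big[(1-2\delta)\frac{m_*}K,\ (1+2\delta)\frac{m_*}K\Big].$$
The interval $\mathcal I$ lies in $[c,1/2]$ and has length at most $\delta$.

As a function of $p$, $Kb_m(p)$ is a beta density with mean $(m+1)/(K+1)$ and variance at most $1/(4K)$. For $m_0\le m<m_1$, this mean lies inside $\mathcal I$ at distance at least $(\delta m_*-2)/K$ from its endpoints. Since $\delta\ge C_3/\sqrt K$ and $m_*\ge cK$, that distance is at least $1/\sqrt K$ for large $C_3$.

By Chebyshev's inequality, $\int_{\mathcal I}b_m(p)\,dp\ge1/(2K)$. Combining this with (20), we find $p\in\mathcal I$ such that
$$\sum_{m_0\le m<m_1}b_m(p)u_m\ge\frac\Delta{6C_1IK\delta}.\tag{21}$$

*Step 6: The regression problem.* Let $X=(U,S,\theta_1,\dots,\theta_Q)$ have independent coordinates. Here $U$ is uniform on $[0,1]$, and each $\theta_g=(\mu_g,s_g)$ is a copy of $\theta$. The label $S$ equals $0,1,2$ with probabilities $1/2-p,\ p,\ 1/2$.

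Let $\mathcal A$ be the event that the $U$ coordinate of $X_1$ is at most $D/(64\Delta)$. It is independent of the last $K-1$ observations. Put $\gamma=(64\Delta/K)^{1/2}\le1$. During the last $K$ steps, the procedures return the following pairs $(\hat f(X),\hat\sigma(X))$.

- Outside $\mathcal A$, every procedure returns $(0,1)$.
- On $\mathcal A$, a procedure in group $g$ returns $(\mu_g,s_g)$ if $S=1$, and $(0,1)$ otherwise.
- On $\mathcal A$, a procedure in no group returns $(\gamma,1)$ if $S=2$, and $(0,1)$ otherwise.

Condition A1 holds with the stated constants, and in Case II every scale estimate is 1. Moreover $K\rho_{1,n}=KP(\mathcal A)\gamma^2/2=D/2$, so (2) holds.

Work on $\mathcal A$. Suppose that $m$ of the last $K-1$ observations have $S=1$ and $m'$ have $S=2$. Form the quantities of Step 3 from the observations with $S=1$. The total ARM weight of group $g$ is
$$\mathcal W_g=\frac{\pi_*w_gP_{g,m}\Lambda_m}{\pi_*M_m\Lambda_m+(1-\pi_*)L},$$
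where $L=\exp\{\gamma\sum\varepsilon_i-m'\gamma^2/2\}$ and the sum runs over the $m'$ observations with $S=2$.

Let $m<m_1$, and condition on the observations with $S=1$. Then $m'$ is binomial with $K-1-m\ge K/4$ trials and success probability at least $1/2$. Thus $m'\ge K/8$ with probability at least $1/2$. Given $m'$, the sum of errors in $L$ is nonpositive with probability at least $1/2$. Hence $L\le e^{-4\Delta}$ with conditional probability at least $1/4$.

If also $T>m$, then $L/(\pi_*\Lambda_m)\le2e^{-2\Delta}\le\zeta$. In that case $\mathcal W_g\ge v_{g,m}$ for every $g$.

At a new point with $S=1$, the estimator equals $\sum_g\mathcal W_g\mu_g$. The $\mu_g$ are independent, centered, and independent of the weights. Therefore
$$E\|\tilde f_n-f\|^2\ge P(\mathcal A)\,p\,E\mu^2\cdot\frac14\sum_{m_0\le m<m_1}b_m(p)u_m .$$
Finally, use $P(\mathcal A)=D/(64\Delta)$, $p\ge c$, $E\mu^2\ge cI$ and (21). We obtain
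$$E\|\tilde f_n-f\|^2\ge\frac{cD}{K\delta}\ge c\,r\sqrt{k/\Delta}\ge c\,r\sqrt{\Gamma_*}.$$
This proves both lower bounds. ∎
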